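\documentclass[11pt,letterpaper]{article}
\usepackage[letterpaper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\argmin}{\mathrm{argmin}\,}

\begin{document}
\title{The Regularized Cutting-plane Method on Quadratic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the regularized cutting-plane method, which computes proximal maps inside bundle methods and proximal samplers, in the case where the objective is a convex quadratic. For an $L$-smooth objective and stepsize $\eta$, the method is known to need at most $\tilde\cO(\eta L)$ iterations. On a quadratic it is a Krylov subspace method that keeps every gradient, so one may hope for the $\sqrt{\eta L}$ complexity of conjugate gradients. We show that its worst-case complexity on quadratics is $(\eta L)^{1+o(1)}$. More precisely, we construct a diagonal quadratic on which each of the first $(\eta L)^{1-o(1)}$ iterates is worse than the starting point. Every positive definite quadratic with a sufficiently dense spectrum, such as a large discrete Laplacian, has an open set of starting points with the same property. A quadratic cannot be fitted to a prescribed run by interpolation. We instead describe the method through nearest neighbors, write down an approximate run, and solve for the eigenvalues and an exact run together by a fixed-point argument.
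\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the proximal subproblem
\begin{equation}\label{eq:sub}
f^\eta(x^*)=\min\left\{f^\eta(x):=f(x)+\frac1{2\eta}\|x-y\|^2: x\in\R^d\right\}
\end{equation}
with prox center $y$ and stepsize $\eta>0$, for a quadratic objective
\begin{equation}\label{eq:quad}
f(x)=\frac12x^\top Hx+\inner vx,\qquad 0\preceq H\preceq LI.
\end{equation}
We write $\kappa=\eta L$ and are interested in large $\kappa$.

The regularized cutting-plane method solves \eqref{eq:sub} by replacing $f$ with the maximum of all its linearizations computed so far. It descends from the method of Kelley \cite{kelley} and Cheney and Goldstein \cite{cheney}, and its iterations are the null steps of proximal bundle methods \cite{diaz,kiwiel,liangmonteiro}. Liang and Chen \cite{liangchen} use it as a common proximal oracle for optimization and sampling. They analyze it for H\"older smooth and hybrid functions, and their bound for $L$-smooth functions is $\tilde\cO(\kappa)$. Their first experiment is a random quadratic, on which the iteration count grows with $\eta$.

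The goal of this paper is to answer the question that this experiment raises: \emph{what is the complexity of the method on quadratics?} There are reasons to expect an answer smaller than $\kappa$. The iterates lie in Krylov subspaces, each is computed from the entire history, and conjugate gradients solve \eqref{eq:sub} in $\tilde\cO(\sqrt\kappa)$ steps in the same subspaces. Moreover, the usual source of slow examples is missing. A general smooth convex function can be interpolated through values and gradients chosen one iterate at a time \cite{taylor}. A quadratic instance is determined, up to rotation and translation, by $2d$ numbers, so a long run has to satisfy many more constraints than there are parameters.

Our contributions are the following.
\begin{itemize}
\item[i)] For every sufficiently large $\kappa$, we construct a diagonal quadratic on which each of the first
\[
T(\kappa):=\left\lfloor\kappa\,2^{-17\sqrt{\log_2\kappa}}\right\rfloor=\kappa^{1-o(1)}
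\]
iterates has more than eight times the optimality gap of $y$ (Theorem~\ref{thm:main}). Together with \cite{liangchen}, this shows that the complexity exponent on quadratics is $1$. Since no iterate decreases $f$, the bound also applies to the null steps of the classical proximal bundle method.
\item[ii)] We show that the objective need not be designed. If the spectrum of $H\succ0$ is dense enough in $[L/4,L]$, then the same conclusion holds for an open set of prox centers (Theorem~\ref{thm:dense}). In high enough dimension, this covers the discrete Laplacian and the random matrices tested in \cite{liangchen}.
\item[iii)] We develop a way to construct exact runs of the method on quadratics (Section~\ref{sec:construct}). Its main device is a group of $n+1$ iterations that magnifies a relative gap of about $2^{-n^2/2}$ between two eigenvalues to order one, while the iterates stay in a ball of radius $\cO(2^n)$.
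\end{itemize}

These are asymptotic worst-case results. They leave a factor $\exp(\cO(\sqrt{\log\kappa}))$ between the two bounds, and they make no claim about moderate $\kappa$ or random prox centers.

\section{Cutting Planes and Nearest Neighbors}\label{sec:prelim}

Algorithm~\ref{alg:cp} is the method in the form studied in \cite{liangchen}. Each subproblem is strongly convex, so the iterates $x_j$ are uniquely determined.

\begin{algorithm}[H]
\caption{Regularized Cutting-plane Method}\label{alg:cp}
\begin{algorithmic}
\REQUIRE $y\in\R^d$, $\eta>0$ and $\delta>0$. Set $x_0=y$.
\FOR{$j=1,2,\ldots$}
\STATE Set $f_j^\eta(x)=\max_{0\le i<j}\{f(x_i)+\inner{f'(x_i)}{x-x_i}\}+\|x-y\|^2/(2\eta)$.
\STATE Compute $x_j=\argmin f_j^\eta$, and let $\tilde x_j$ minimize $f^\eta$ over $\{x_0,\ldots,x_j\}$.
\STATE If $\delta_j:=f^\eta(\tilde x_j)-f_j^\eta(x_j)\le\delta$, return $\tilde x_j$.
\ENDFOR
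\end{algorithmic}
\end{algorithm}

For convex $L$-smooth $f$ and $\delta<\delta_1$, Proposition~3.3 and Lemma~3.4 of \cite{liangchen} show that the method stops within $1+\lceil(1+\kappa)\log(\delta_1/\delta)\rceil$ iterations, and that $\delta_1\le L\eta^2\|f'(y)\|^2/2$. The initial gap $\Delta:=f^\eta(y)-f^\eta(x^*)$ is at least $\eta\|f'(y)\|^2/(2+2\kappa)$, so $\delta_1\le\kappa(1+\kappa)\Delta$. Hence
\begin{equation}\label{eq:upper}
\cO(\kappa\log\kappa)\ \text{ iterations suffice when }\delta=\Delta/2.
\end{equation}
Linear convergence on smooth functions is also proved by Teo et al.\ \cite{teo} and, for general bundle models, by Liao and Zheng \cite{liao}.

{\bf Lower bounds.} The known slow examples use a function or a set that is built for the purpose. The classical example for the unregularized method \cite[Section~3.3.2]{nesterov} is nonsmooth. The closest result to ours is due to Zhang, Saha and Vishwanathan \cite{zhang}, who show that the regularized method can need $\Omega(1/\delta)$ iterations on piecewise linear functions. For the related fully corrective Frank--Wolfe method, Pokutta \cite[Theorem~6.1]{pokutta} obtains a slow run by constructing the feasible set. For \eqref{eq:quad}, the only earlier lower bound that we know is the one of order $\sqrt\kappa$ shared by all Krylov methods \cite{nemirovsky,nesterov}. Table~\ref{tab:known} compares these results.

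\begin{table}[H]
\centering
\begin{tabular}{ccc}
\toprule
\textbf{Papers}&\textbf{Objective}&\textbf{Iterations of Algorithm~\ref{alg:cp}}\\
\midrule
\cite{liangchen,liao,teo}&Smooth convex&At most $\tilde\cO(\kappa)$\\
\cite{zhang}&Piecewise linear&At least $\Omega(1/\delta)$\\
\cite{nemirovsky,nesterov}&Quadratic&At least $\Omega(\sqrt\kappa)$\\
This paper&Quadratic&At least $\kappa^{1-o(1)}$\\
\bottomrule
\end{tabular}
\caption{Worst-case bounds for the regularized cutting-plane method.}\label{tab:known}
\end{table}

Our analysis starts from the classical correspondence between tangent planes of a paraboloid and Voronoi diagrams \cite{edelsbrunner}.

\begin{lemma}\label{lem:nn}
Let $f$ be quadratic with $H\succ0$. Put $Q=\eta H$, $z=Q^{1/2}(x-x^*)$ and $z_j=Q^{1/2}(x_j-x^*)$. Then:
\begin{itemize}
\item[a)] $2\eta[f^\eta(x)-f^\eta(x^*)]=\|z\|^2+\inner z{Q^{-1}z}$ and $2\eta[f(x)-\min f]=\|z+Q^{-1}z_0\|^2$;
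\item[b)] for $j\ge1$, we have $z=z_j$ if and only if $-Q^{-1}z$ is a convex combination of those points among $z_0,\ldots,z_{j-1}$ that are nearest to $z$;
\item[c)] for fixed $f$ and $\eta$, the map $y\mapsto z_0$ is an affine bijection.
\end{itemize}
\end{lemma}

\begin{proof}
Optimality of $x^*$ gives $\eta f'(x)=Q(x-x^*)+y-x^*$. This yields a), and taking $x=y$ yields c). The cut at $x_i$ equals $f(x)-\|z-z_i\|^2/(2\eta)$, so the cuts active at $x$ are those of the points $z_i$ nearest to $z$. The optimality condition $\sum_i\lambda_i\eta f'(x_i)+x-y=0$, with convex weights on the active cuts, becomes $Q\sum_i\lambda_iz_i+z=0$. This proves b).
\end{proof}

\paragraph{Example.} Suppose that some points, called \emph{anchors}, are at distance $\rho$ from a point $c$ of their affine hull, and let $w'$ be orthogonal to this hull. Then $c+w'$ is at squared distance $\rho^2+\|w'\|^2$ from every anchor. It is equally far from $c+w$ exactly when
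\begin{equation}\label{eq:tie}
\|w\|^2-2\inner w{w'}=\rho^2.
\end{equation}
For $w=he$ and $w'=h'e$ with $\|e\|=1$, this reads $h'=(h^2-\rho^2)/(2h)$. This is Newton's iteration for $h^2+\rho^2=0$, which is well known to send $\rho\cot\vartheta$ to $\rho\cot2\vartheta$. Thus iterates can descend a line, roughly halving their height at each step, and arrive at height $\rho$ and then at height $0$.

\medskip
We write $e_0,e_1,\ldots$ for the coordinate vectors, and $z^{(j)}$ and $z^{(J)}$ for one coordinate and a set of coordinates of $z$. The symbols $\cO(\cdot)$ and $\asymp$ hide absolute constants, and $\tilde\cO(\cdot)$ also hides logarithms. Estimates for vectors are in the Euclidean norm. In the construction, $o(\cdot)$ refers to $n\to\infty$, uniformly in all indices and unknowns, and $n$ is sufficiently large.

\section{Construction of a Slow Run}\label{sec:construct}

The run is divided into phases. In a typical phase $k$, the iterates descend along $e_k$ to a point $W_k\approx c+\rho e_k$. If $Q$ were a multiple of the identity, the next iterate would be close to $c$. Instead, the descent magnifies the small gap between two eigenvalues and deflects this iterate to $C_{k-1}\approx c-\rho e_{k-1}$, which is opposite to $W_{k-1}$. These two opposite points become anchors, while $\rho$ hardly changes. Their tiny components along $e_{k+1}$ are then multiplied by a factor of order $\kappa$, and the next descent begins.

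The same multiplication would make the coordinates already used grow again. To prevent this, coordinate $i$ is held near zero for four phases by the cut at $C_i$, and is released when its unstable component vanishes. As in shadowing arguments for hyperbolic dynamics \cite{pilyugin}, we solve for the unstable quantities backward in time.

Subsection~\ref{sub:ref} gives an approximate configuration, Subsection~\ref{sub:phase} fills in one phase, and Subsection~\ref{sub:match} makes all the phases fit exactly.

\subsection{Phases and the Reference Configuration}\label{sub:ref}

Let $n$ be even. Put $\chi_l=\cot(2^{-l-1}\pi)$ and
\[
K=\sum_{r\ge0}(-1)^r\prod_{i=1}^r\frac1{2^i-1}=1-1+\frac13-\frac1{21}+\cdots>0,
\]
and define
\begin{equation}\label{eq:param}
F=2^n,\qquad\frac1\epsilon=K\prod_{l=0}^{n-1}\frac{\chi_n-\chi_l}{\chi_{l+1}},\qquad\gamma=\frac\epsilon{F^5},\qquad N=\left\lfloor\frac1{F\epsilon}\right\rfloor.
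\end{equation}
Lemma~\ref{lem:descent} below shows that $1/\epsilon\asymp2^{n(n-1)/2}$. Fix an integer $M\le n^2$ with $2^M\ge F^4/\gamma$. We look for $Q=\mathrm{diag}(q_0,\ldots,q_N)$ with $q_0/q_1=1+\epsilon$ and
\begin{equation}\label{eq:eig}
20\cdot2^M\le q_0\le30\cdot2^M,\qquad s_k:=\frac{q_{k-1}}{q_k}\in\left[1+\frac\epsilon2,\,1+2\epsilon\right]\quad(2\le k\le N).
\end{equation}
In particular, $\epsilon/3\le|q_i/q_j-1|\le3/F$ whenever $i\ne j$.

The run starts at $z_0=C_0$ and passes through phases $k=-1,0,\ldots,N$. Phase $k$ consists of $m+1$ iterates $z_{k,m},z_{k,m-1},\ldots,z_{k,0}$, \emph{in this order}. Table~\ref{tab:phases} lists its data and names its last one or two iterates, which we also denote by $Z_1,Z_0$ (by $Z_0$ if only one is named). We call $I_k$ the \emph{held} coordinates, and write $J_k$ for the others.

\begin{table}[H]
\centering
\begin{tabular}{cccccc}
\toprule
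\textbf{Phase}&\textbf{Anchors}&$I_k$&\textbf{Axis} $a$&$m$&\textbf{Last iterates}\\
\midrule
$-1$&$C_0$&$\emptyset$&$0$&$M$&$D_0$\\
$0$&$C_0,D_0$&$\{0\}$&$1$&$n$&$W_1,D_1$\\
$1$&$C_0,W_1,D_1$&$\{0,1\}$&none&$0$&$W_0$\\
$2$&$C_0,W_0$&$\{0\}$&$2$&$n$&$W_2,C_1$\\
$k\ge3$&$W_{k-2}$, $C_i$ $(i\in I_k)$&$\{0,1\}\cup\{i\ge2:2\le k-i\le5\}$&$k$&$n$&$W_k,C_{k-1}$\\
\bottomrule
\end{tabular}
\caption{The phases of the run.}\label{tab:phases}
\end{table}

Each phase $k\ge0$ also has a center $c_k$ and a radius $\rho_k:=\|C_0-c_k\|$. The points $C_i,W_i,D_i,c_k$ form the \emph{configuration}. For $k\ge0$, every anchor $A\ne C_0$ of phase $k$, and every named last iterate $Z$ of that phase, we require
\begin{align}
&\|A-c_k\|^2=\rho_k^2,\tag{G1}\label{G1}\\
&\inner{A-C_0}{Z-c_k}=0,\tag{G2}\label{G2}\\
&\|Z_1-c_k\|^2-2\inner{Z_1-c_k}{Z_0-c_k}=\rho_k^2\quad(k\ne1),\tag{G3}\label{G3}\\
&\rho_k^2=\hat\rho_k^2\quad(k\ne1,2),\qquad C_0^{(0)}=-1/4.\tag{G4}\label{G4}
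\end{align}

We now define the numbers $\hat\rho_k$ and a reference configuration that nearly solves these equations. Write $[x,x']=(x-1/4)e_0+x'e_1$ and $\beta=2-\sqrt3$. Set $\hat\rho_0=3$ and
\begin{gather*}
\hat C_0=[0,0],\qquad\hat D_0=[6,0],\qquad\hat c_0=[3,0],\qquad\hat W_1=[3,\sqrt3],\qquad\hat D_1=[3,-\sqrt3],\\
\hat c_1=\hat W_0=[2,0],\qquad\hat c_2=[1,0],\qquad\hat C_1=[1,\gamma-\beta].
\end{gather*}
Let $p_3=[1,\sqrt3]+\cO(\gamma)$ and $\hat\rho_3=2+\cO(\gamma)$ be the circumcenter and circumradius of $\hat C_0,\hat C_1,\hat W_1$. For $k\ge3$, let $\hat\rho_k=\hat\rho_3-2(k-3)\gamma$, and let $p_k=[1+\alpha_k,\sqrt3+\alpha_k']$ be the point near $p_3$ at distance $\hat\rho_k$ from both $\hat C_0$ and $\hat C_1$. Put
\[
\hat W_2=[1,\omega]+(1-\beta\omega)e_2,\qquad\omega=-(5\gamma+\alpha_4)/2=\cO(\gamma).
\]
Finally, let $e_i'=e_i$ for $i\ge2$ and $e_i'=0$ otherwise, and define for $k\ge3$
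\begin{equation}\label{eq:ref}
\begin{aligned}
\hat c_k&=p_k+\gamma(5e_{k-2}'+3e_{k-3}'+e_{k-4}'-e_{k-5}'),\\
\hat W_k&=\hat c_k+(\hat\rho_k+\gamma)e_k-\gamma e_{k-1},\\
\hat C_{k-1}&=\hat c_k-(\hat\rho_k-7\gamma)e_{k-1}+\gamma e_{k-6}'.
\end{aligned}
\end{equation}
Setting $\gamma=0$ gives the \emph{limit configuration}, marked by bars, in which $p_k=[1,\sqrt3]$ and $\hat\rho_k=2$ for $k\ge3$. Each reference point is within $\cO(N\gamma)=\cO(F^{-6})$ of its limit. The next lemma records the properties that we need.

\begin{lemma}\label{lem:ref}
For $k\ge3$, put $S_X(k)=\|\hat X-p_k\|^2-\hat\rho_k^2$. Then:
\begin{itemize}
\item[a)] the reference configuration satisfies \eqref{G1}--\eqref{G4} up to $\cO(\gamma^2)$;
\item[b)] for $2\le j\le k-3$, coordinate $j$ of $\hat W_{k-2}+\hat C_{k-2}$ equals $4\gamma,8\gamma,4\gamma$ when $j=k-3,k-4,k-5$, respectively, and equals $0$ when $j\le k-6$;
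\item[c)] $S_{W_0}(k)\ge\gamma$ and $S_{W_2}(k)\ge8\gamma$ for $k\ge3$, and $S_{W_1}(k)\ge\gamma$ for $k\ge4$.
\end{itemize}
\end{lemma}

\begin{proof}
We begin with c). For $k=3,4$, up to $\cO(\gamma^2)$,
\[
S_{W_0}=-4\alpha_k,\quad S_{W_1}=-6\alpha_k-2\sqrt3\alpha_k',\quad S_{C_1}=-2\alpha_k+2\beta\alpha_k'-4\gamma,\quad S_{W_2}=-2\alpha_k-4\omega.
\]
From $S_{W_1}(3)=S_{C_1}(3)=0$ we get $\alpha_3=-\gamma/(\sqrt3-1)+\cO(\gamma^2)$, so $S_{W_0}(3)\ge\gamma$. The choice of $\omega$ gives $S_{W_2}(4)=10\gamma+\cO(\gamma^2)$. Differentiating the two distance constraints on $p_k$ gives $p_{k+1}-p_k=-2\gamma(\beta e_0+e_1)+o(\gamma)$. Therefore
\[
S_X(k+1)-S_X(k)=4\gamma\inner{\hat X-\hat C_0}{\beta e_0+e_1}+o(\gamma).
\]
For $X=W_0,W_1,W_2$, the inner product tends to $2\beta$, $3\beta+\sqrt3$ and $\beta$. Since $0<\beta<1/2$, c) follows.

a) For $k\le3$, \eqref{G1} holds exactly. Let $k\ge4$. Both $\hat C_0$ and $\hat C_1$ are at squared distance $\hat\rho_k^2+\cO(\gamma^2)$ from $\hat c_k$. By \eqref{eq:ref}, $\hat c_k-\hat C_i$ for $2\le i\in I_k$, and $\hat W_i-\hat c_k$ for $i=k-2\ge3$, have $i$th coordinate exactly $\hat\rho_k$, and their other coordinates have norm $\cO(\gamma)$. For $W_2$ in phase $4$, the residual is $S_{W_2}(4)-10\gamma+\cO(\gamma^2)$. This verifies \eqref{G1} and \eqref{G4}. In \eqref{G2}, the two factors can share only the nonzero coordinate $k-6$, where both are $\cO(\gamma)$. The left side of \eqref{G3} is $9$ for $k=0$, is $1+\cO(\gamma^2)$ for $k=2$, and is $(\hat\rho_k+\gamma)^2+\gamma^2-2\gamma(\hat\rho_k-7\gamma)=\hat\rho_k^2+\cO(\gamma^2)$ for $k\ge3$.

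b) In coordinates $k-3,\ldots,k-7$, as far as these are at least $2$, the two points have entries $\gamma(-1,5,3,1,-1)$ and $\gamma(5,3,1,-1,1)$. Both vanish in coordinates $2,\ldots,k-8$.
\end{proof}

We write each point of the configuration as $X=\hat X+\dot X$, and collect the perturbations $\dot X$ in a vector $\xi$. A coordinate $j\ge2$ is a \emph{future entry} of $C_i,W_i,D_i$ if $j>i$, and of $c_k$ if $j\ge k-1$. All future entries vanish in the reference configuration. Define
\[
\|\xi\|_*=\max_X\ \max\left\{F^2\|\text{future entries of }\dot X\|,\ \|\text{other entries of }\dot X\|\right\},
\]
and assume from now on that $\|\xi\|_*\le\gamma$.

Fix $k\ge0$, and write $I=I_k$ and $J=J_k$. In the limit configuration, the anchors form a nondegenerate simplex in the held coordinates. For $k\le3$, it contains the origin $[1/4,0]$ in its interior. For $k\ge4$, its vertices are $[0,0]$, $[1,-\beta]$, $[1,\sqrt3]+2e_{k-2}$, and $[1,\sqrt3]-2e_i$ for $2\le i\in I$, and
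\begin{equation}\label{eq:weights}
0=\frac34\bar C_0+\frac{\sqrt3}8\bar C_1+\frac\beta{16}(\bar W_{k-2}+\bar C_{k-2}),\qquad\bar c_k=\frac12(\bar W_{k-2}+\bar C_{k-2}).
\end{equation}
Only finitely many shapes occur, so the points $A^{(I)}$ form a uniformly nondegenerate simplex. Let $\theta_A(x)$ be the barycentric coordinates of $x^{(I)}$ in it. Define a vector $b_k$, a matrix $G_k$ and a linear map $\Pi_k$ by
\[
\sum_A\theta_A(x)A^{(J)}=b_k+G_kx^{(I)},\qquad\Pi_kx=x^{(J)}-G_kx^{(I)}.
\]
The affine hull of the anchors is $\{x:\Pi_kx=b_k\}$, and a vector $w$ is orthogonal to it if and only if $w^{(I)}=-G_k^\top w^{(J)}$. There are at most seven anchors, so
\begin{equation}\label{eq:Gsize}
\|G_k\|=\cO(\gamma),\qquad\text{and the rows }j\ge\max\{2,k-1\}\text{ of }G_k\text{ have norm }\cO(\gamma F^{-2}).
\end{equation}
For $k=-1$, we set $c_k=b_k=C_0$ and $\rho_k=0$, and let $\Pi_k$ be the identity.

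\subsection{Analysis of a Single Phase}\label{sub:phase}

Phase $1$ consists of $z_{1,0}=W_0$ alone. In this subsection we fix $k\ne1$ and give explicit formulas for its iterates. They have the form
\begin{equation}\label{eq:z}
z_{k,l}=c_k+w_l,\qquad w_l^{(J)}=u_l,\qquad w_l^{(I)}=-G_k^\top u_l,\qquad u_0=(Z_0-c_k)^{(J)}.
\end{equation}
The formulas involve auxiliary unknowns $\zeta_l\in\R$ and $r_l\in\R^J$, which absorb the nonlinear terms and satisfy
\begin{equation}\label{eq:aux}
|\zeta_l|\le4^l/F,\qquad\|r_l\|\le F^2\gamma^2,\qquad r_l^{(a)}=0.
\end{equation}
For $k\ge0$, we use $\zeta_l$ with $1\le l<m$ and $r_l$ with $0\le l<m$. For $k=-1$, we also use $\zeta_0$, and we fix $r_l=0$.

{\bf The axis.} Write $h_l=u_l^{(a)}$. For $k\ge0$, set $h_1=(Z_1-c_k)^{(a)}$. Define the remaining heights, and numbers $\nu_l$ for $0\le l<m$, by
\begin{equation}\label{eq:h}
h_{l+1}=h_l+\sqrt{h_l^2+\rho_k^2-\zeta_l},\qquad\nu_l=\frac{h_m-h_l}{h_{l+1}}.
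\end{equation}
Let $Q_J$ be the restriction of $Q$ to $J$. We want the recurrence
\begin{equation}\label{eq:rec}
u_l=u_m-\frac{\nu_l}{q_a}Q_Ju_{l+1}+r_l\qquad(0\le l<m),
\end{equation}
which holds in coordinate $a$ by the definition of $\nu_l$. Its solutions are $u_l^{(j)}=P_l(q_j/q_a)u_m^{(j)}+E_l^{(j)}$, where
\[
P_m=1,\quad P_l(s)=1-\nu_lsP_{l+1}(s),\qquad E_m=0,\quad E_l=r_l-\frac{\nu_l}{q_a}Q_JE_{l+1}.
\]
Since $P_l(1)=h_l/h_m$, there are polynomials $\phi_l$ with
\begin{equation}\label{eq:phi}
P_l(s)=\frac{h_l}{h_m}+(s-1)\phi_l(s).
\end{equation}

The following lemma measures how strongly a descent magnifies $s-1$. Its proof is in Appendix~\ref{app:tech}. Put $\bar h_l=6\cdot2^l$ for $k=-1$, $\bar h_l=3\cot(2^{1-l}\pi/3)$ for $k=0$, $\bar h_l=\chi_l$ for $k=2$, and $\bar h_l=2\chi_l$ for $k\ge3$.

\begin{lemma}\label{lem:descent}
Let $\Phi_l=\prod_{i=l}^{m-1}\nu_i$. The heights \eqref{eq:h} are well defined, and:
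\begin{itemize}
\item[a)] $h_l=(1+o(1))\bar h_l\asymp2^l$ for $l\ge1$, and $\nu_l\asymp2^{m-l}$;
\item[b)] $\Phi_l\asymp2^{(m-l)(m-l-1)/2}$, and $K\Phi_0=(1+o(1))/\epsilon$ if $k\ge2$;
\item[c)] if $|s-1|\le3/F$, then $|\phi_l(s)|=\cO(\Phi_l)$ for all $l$, and $\phi_l(s)=(-1)^{m-l}(K+o(1))\Phi_l$ for $l=0,1$.
\end{itemize}
\end{lemma}

{\bf The deflected coordinate.} For $k\ge2$, write $t_l=u_l^{(k-1)}$ and set $t_1=(Z_1-c_k)^{(k-1)}=\cO(\gamma)$. Note that $t_0=-\beta+o(1)$ for $k=2$, and $t_0=-2+o(1)$ for $k\ge3$. Define
\[
t_m=t_0+\nu_0s_kt_1-r_0^{(k-1)},\qquad t_l=P_l(s_k)t_m+E_l^{(k-1)}\quad(2\le l<m).
\]
Then \eqref{eq:rec} holds in coordinate $k-1$ provided that the last formula is also true for $l=1$. By \eqref{eq:phi}, this means that $s_k$ equals
\begin{equation}\label{eq:sprime}
s_k':=1+\frac1{\phi_1(s_k)}\left(\frac{t_1-E_1^{(k-1)}}{t_m}-\frac{h_1}{h_m}\right).
\end{equation}

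{\bf The passive coordinates.} All other $j\in J$ are called \emph{passive}. We solve \eqref{eq:rec} for them from the end of the phase:
\begin{equation}\label{eq:passive}
u_l^{(j)}=\frac{P_l(q_j/q_a)}{P_0(q_j/q_a)}\left(u_0^{(j)}-E_0^{(j)}\right)+E_l^{(j)}.
\end{equation}
The passive part of $u_0$ has norm $\cO(\gamma)$.

This completes the definition of the iterates. Choose $\lambda_l$ so that coordinate $a$ of
\[
g_l:=Q_J\Pi_k\left[Q^{-1}(w_l-w_m)+\lambda_lw_{l+1}\right]
\]
vanishes, and define updated auxiliary variables by
\[
r_l'=u_l-u_m+\frac{\nu_l}{q_a}Q_Ju_{l+1}-g_l,\qquad
\zeta_l'=\|w_{l+1}\|^2-2\inner{w_{l+1}}{w_l}-(h_{l+1}^2-2h_{l+1}h_l).
\]
The next lemma shows that the updates lie well inside their allowed ranges.

\begin{lemma}\label{lem:phase}
Under $\|\xi\|_*\le\gamma$, \eqref{eq:eig} and \eqref{eq:aux}, all the quantities above are well defined and continuous in the unknowns. Moreover:
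\begin{itemize}
\item[a)] $\|E_l\|=\cO(\gamma F^{-3})$; the ratio in \eqref{eq:passive} is $\cO(1)$, is $\cO(1/F)$ for $l=1$, and has absolute value at most $1$ for $j=k-6\ge2$;
\item[b)] if $k\ge2$, then $t_l=(1+o(1))t_0h_l/h_m$ for $l\ge2$, and $s_k'=1+(1+o(1))\epsilon$;
\item[c)] $\lambda_lq_a=(1+o(1))\nu_l$, $|\zeta_l'|=\cO(4^l/F^2)$ and $\|r_l'\|=\cO(F\gamma^2)$, and coordinate $a$ of $r_l'$ is zero.
\end{itemize}
\end{lemma}

\begin{proof}
a) For $k=-1$ we have $E_l=0$. Otherwise Lemma~\ref{lem:descent}(b) gives
\[
\|E_l\|\le(1+3/F)^n\sum_{i\ge l}\frac{\Phi_l}{\Phi_i}\|r_i\|=\cO(F^2\gamma^2/\epsilon)=\cO(\gamma F^{-3}).
\]
Let $s=q_j/q_a$, so that $|s-1|\ge\epsilon/3$. By \eqref{eq:phi} and Lemma~\ref{lem:descent}, $|P_0(s)|\asymp|s-1|\Phi_0$, which is bounded away from zero, and
\[
|P_l(s)|\le h_l/h_m+\cO(|P_0(s)|/F)\qquad(l\ge1).
\]
This gives the first two bounds on the ratio. For $j=k-6$ we have $s-1\ge3\epsilon$, hence $P_0(s)\ge3-o(1)$, which gives the third.

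b) We have $t_m=t_0+\cO(F\gamma)$. For $l\ge2$, the terms $(s_k-1)\phi_l(s_k)=\cO(F^{-2})$ and $E_l$ are $o(h_l/h_m)$, which proves the first claim. In \eqref{eq:sprime}, the bracket equals $-(1+o(1))/\nu_0$. Since $n$ is even, $\phi_1(s_k)=-(K+o(1))\Phi_0/\nu_0$. The second claim now follows from Lemma~\ref{lem:descent}(b).

c) Let $k\ge0$. By a), b) and \eqref{eq:Gsize}, we have $\|w_l-h_le_a\|=\cO(2^l/F)$ for $l\ge1$. This bounds $\zeta_l'$. Next, \eqref{eq:z} gives
\[
\Pi_kw_l=u_l+G_kG_k^\top u_l,\qquad Q_J\Pi_kQ^{-1}w_l=u_l+Q_JG_kQ_I^{-1}G_k^\top u_l,
\]
and both are $u_l+\cO(\gamma^22^l)$. Coordinate $a$ of $g_l$ is therefore
\[
\lambda_lq_ah_{l+1}(1+\cO(\gamma^2))-\nu_lh_{l+1}+\cO(F\gamma^2).
\]
As $\nu_lh_{l+1}\asymp F$, it vanishes for a unique $\lambda_l$, and $\lambda_lq_a=\nu_l(1+\cO(\gamma^2))$. Substituting this in $g_l$ gives $\|r_l'\|=\cO(F\gamma^2)$. Coordinate $a$ of $r_l'$ vanishes by the definitions of $\nu_l$ and $\lambda_l$. For $k=-1$, we have $\|w_l-h_le_0\|=\cO(\gamma)$ for all $l$, $\lambda_lq_0=\nu_l$ and $r_l'=0$.

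No denominator in the construction vanishes, so continuity follows.
\end{proof}

\subsection{Matching the Phases}\label{sub:match}

In addition to \eqref{G1}--\eqref{G4}, we impose
\begin{align}
&\Pi_kc_k-b_k=0&&(k\ge0),\tag{M1}\label{M1}\\
&b_k+\Pi_kQ^{-1}z_{k,m}=0&&(k\ge-1),\tag{M2}\label{M2}\\
&(Z_1-c_k)^{(j)}-u_1^{(j)}=0&&(k=0\text{ or }k\ge2,\ j\text{ passive}).\tag{M3}\label{M3}
\end{align}
The first two conditions put $c_k$ and $-Q^{-1}z_{k,m}$ in the affine hull of the anchors. The third makes the phase pass through $Z_1$. At the end of the run, we remove the remaining freedom by setting
\begin{equation}\tag{M4}\label{M4}
\dot C_{N-1}^{(J_N)}=0,\qquad\dot C_i^{(i)}=0\quad(N-5\le i\le N-2),\qquad\dot W_{N-1}^{(N-1)}=\dot W_N^{(N)}=0.
\end{equation}

Coordinate $0$ of \eqref{M2} for $k=-1$ is reserved for determining $q_0$. Let $R$ be the vector of residuals of all the other equations. The \emph{future equations} are coordinates $j\ge\max\{2,k-1\}$ of \eqref{M1}--\eqref{M3}, together with $\dot C_{N-1}^{(N)}=0$. We group the residuals by equation and phase, and define $\|R\|_*$ in the same way as $\|\xi\|_*$, with weight $F^2$ on the future equations. The following lemma is proved in Appendix~\ref{app:linear}. Its constants do not depend on the number of phases.

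\begin{lemma}\label{lem:linear}
There is an invertible linear map $\cL$, independent of the unknowns, such that $\cL^{-1}$ has norm $\cO(1)$ with respect to $\|\cdot\|_*$, and $\|R-\cL\xi\|_*=\cO(\gamma/F)$ whenever $\|\xi\|_*\le\gamma$, \eqref{eq:eig} and \eqref{eq:aux} hold.
\end{lemma}

We can now solve for the eigenvalues and the iterates together.

\begin{proposition}\label{prop:exist}
There are eigenvalues satisfying \eqref{eq:eig}, auxiliary variables satisfying \eqref{eq:aux}, and a configuration with $\|\xi\|_*=\cO(\gamma/F)$ such that every phase ends with the points in Table~\ref{tab:phases}, and:
\begin{itemize}
\item[a)] $z_{k,l}$ is equally far from all anchors of phase $k$ and, if $l<m$, from $z_{k,l+1}$;
\item[b)] $-Q^{-1}z_{k,l}=\lambda_lz_{k,l+1}+(1-\lambda_l)x$ for a point $x$ in the affine hull of the anchors. Here $0<\lambda_l<1$ for $l<m$, while for $l=m$ the identity means $-Q^{-1}z_{k,m}=x$.
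\end{itemize}
\end{proposition}

\begin{proof}
The conditions $\|\xi\|_*\le\gamma$, \eqref{eq:eig} and \eqref{eq:aux} define a compact convex set of unknowns $(\xi,q_0,s,\zeta,r)$. Consider the continuous map
\[
(\xi,q_0,s,\zeta,r)\mapsto\left(\xi-\cL^{-1}R,\ -z_{-1,M}^{(0)}/C_0^{(0)},\ s',\ \zeta',\ r'\right).
\]
Its first component has norm $\cO(\gamma/F)$ by Lemma~\ref{lem:linear}. Its second component is $(24+o(1))2^M$ by Lemma~\ref{lem:descent}(a). By Lemma~\ref{lem:phase}(b) and (c), the map therefore sends the set into itself, and Brouwer's theorem gives a fixed point.

At this point, \eqref{G1}--\eqref{G4} and \eqref{M1}--\eqref{M4} all hold. By \eqref{G2} and \eqref{M3}, the phases end as prescribed. From $\zeta'=\zeta$, \eqref{eq:h} and \eqref{G3}, we get
\begin{equation}\label{eq:ties}
\|w_{l+1}\|^2-2\inner{w_{l+1}}{w_l}=\rho_k^2\qquad(0\le l<m).
\end{equation}
Together with \eqref{G1}, \eqref{M1} and \eqref{eq:tie}, this proves a).

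Since $s'=s$, the recurrence \eqref{eq:rec} holds, and then $r'=r$ gives $g_l=0$. By \eqref{M1} and \eqref{M2},
\[
\Pi_k\left(-Q^{-1}z_{k,l}-\lambda_lz_{k,l+1}\right)=(1-\lambda_l)b_k-Q_J^{-1}g_l=(1-\lambda_l)b_k.
\]
For $k\ge0$, Lemma~\ref{lem:phase}(c) gives $0<\lambda_l=\cO(F2^{-M})$. For $k=-1$, we have $h_M=(q_0+1)/4$, so $0<\lambda_l\le h_M/(q_0h_1)=1/48+o(1)$. This proves b) for $l<m$, and the case $l=m$ is \eqref{M2}.
\end{proof}

\section{Complexity on Quadratic Functions}\label{sec:complexity}

Subsection~\ref{sub:verify} proves that the sequence in Proposition~\ref{prop:exist} is the run of Algorithm~\ref{alg:cp}. Subsection~\ref{sub:bounds} derives the complexity bounds.

\subsection{Optimality of the Constructed Iterates}\label{sub:verify}

By Lemma~\ref{lem:nn}(b), two families of inequalities remain to be checked. The first says that the multipliers are positive.

\begin{lemma}\label{lem:mult}
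The point $x$ in Proposition~\ref{prop:exist}(b) is a convex combination of the anchors.
\end{lemma}

\begin{proof}
For $k=-1$ there is only one anchor. For $k\ge0$, both $Q^{-1}z_{k,l}$ and $\lambda_lz_{k,l+1}$ are $\cO(F2^{-M})$, so $\|x\|=\cO(\gamma F^{-3})$. The weights $\theta_A(x)$ thus tend to those of the origin in the limit configuration. These limits are positive, except for the anchors $C_i$ with $2\le i\le k-3$.

For such an $i$, every anchor other than $C_i$ has $i$th coordinate $\cO(\gamma)$, and for $C_0$ and $C_1$ this coordinate is $o(\gamma)$. Taking coordinate $i$ of $x=\sum_A\theta_A(x)A$, and using \eqref{eq:weights} and Lemma~\ref{lem:ref}(b), we obtain
\[
(2+o(1))\,\theta_{C_i}(x)=\frac\beta{16}\left(\hat W_{k-2}+\hat C_{k-2}\right)^{(i)}+o(\gamma)\ge\frac{\beta\gamma}4-o(\gamma)>0.\qedhere
\]
\end{proof}

The second family says that no other cut interferes.

\begin{lemma}\label{lem:slack}
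Let $z=z_{k,l}=c_k+w$. If $X$ is an earlier point of the sequence other than an anchor of phase $k$ or $z_{k,l+1}$, then
\[
\sigma:=\|X-z\|^2-\|C_0-z\|^2=\|X-c_k\|^2-\rho_k^2-2\inner{X-c_k}w>0.
\]
\end{lemma}

\begin{proof}
We distinguish four cases.

\medskip\noindent\textbf{Case 1: $X=z_{k,i}$ with $i\ge l+2$.}
By \eqref{eq:ties}, $\sigma=2\inner{w_i}{w_{i-1}-w_l}$. The axis contributes $2h_i(h_{i-1}-h_l)\asymp4^i$, and the other coordinates contribute $\cO(2^i/F)$. Hence $\sigma>0$.

\medskip\noindent\textbf{Case 2: $X$ belongs to an earlier phase $-1$ or $0$, and $X\ne W_1$ if $k\ge3$.}
Here $X=[x,0]+\cO(\gamma)$ or $X=[3,x]+\cO(F\gamma)$, and $\|z\|=\cO(F)$. Up to $o(1)$, the projection of $z$ on the first two coordinates is $[3,h_l]$ for $k=0$, $[2,0]$ for $k=1$, $[1,t_l]$ with $|t_l|\le\beta+o(1)$ for $k=2$, and $[1,\sqrt3]$ for $k\ge3$. We evaluate $\sigma$ up to $o(1+|x|)$.

Suppose that $X$ is in phase $-1$, so $x\ge6-o(1)$. For $k\ge1$, the value is at least $x(x-4)$. For $k=0$, it is $x(x-6)$, and $x\ge12-o(1)$ because $D_0$ is an anchor.

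Suppose that $X$ is in phase $0$, so $x=\pm\sqrt3+o(1)$ or $x\ge3\sqrt3-o(1)$. For $k=1$, the value is $x^2-3$, and only the last alternative occurs. For $k=2$, it is $3+x^2-2xt_l$. For $k\ge3$, it is $(x-\sqrt3)^2$, and $W_1$ is excluded. In all these situations $\sigma>0$.

\medskip
In the remaining cases $k\ge3$. By Lemma~\ref{lem:phase}, \eqref{eq:ref}, \eqref{eq:Gsize} and $\|\xi\|_*=\cO(\gamma/F)$,
\begin{equation}\label{eq:wshape}
w=h_le_k+t_le_{k-1}+\tau e_{k-6}'+\cO(\gamma/F),\qquad|h_l|=\cO(F),\quad-3\le t_l<0,\quad|\tau|\le\gamma.
\end{equation}
For $l=1$, the sign of $t_l$ follows from $t_1=-\gamma+\cO(\gamma/F)$.

\medskip\noindent\textbf{Case 3: $X=z_{k',i}$ with $2\le k'<k$ and $i\ge2$.}
Coordinate $k'$ of $X-c_k$ is at least $\chi_2-o(1)=1+\sqrt2-o(1)$. Its coordinate $k$ is $\cO(\gamma)$, its coordinate $k-1$ is positive or $\cO(\gamma)$, and its norm is $\cO(F)$. By \eqref{eq:wshape}, $\inner{X-c_k}w\le o(1)$. Thus $\sigma\ge(1+\sqrt2)^2-4-o(1)>0$.

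\medskip\noindent\textbf{Case 4: $X=W_i$ with $i<k$, $i\ne k-2$, or $X=C_i$ with $2\le i\le k-6$.}
Put $\hat z=\hat c_k+t_le_{k-1}+\tau e_{k-6}'$. Coordinate $k$ is a future entry of both $X$ and $c_k$, so the term $h_le_k$ contributes only $\cO(\gamma/F)$ to $\sigma$. Replacing $X$ and $c_k$ by their reference values gives
\[
\sigma=S_X(k)-2\sum_{j\ge2}\hat X^{(j)}\hat z^{(j)}+\cO(\gamma/F).
\]
For $X=W_0,W_1$ the sum vanishes, and Lemma~\ref{lem:ref}(c) applies. For $i\ge2$, the sum is $\hat X^{(i)}\hat z^{(i)}+\cO(\gamma^2)$. Moreover, $\hat z^{(i)}<0$ if $k=i+1$, $\hat z^{(i)}\le3\gamma$ if $k\ge i+3$, and $|\hat z^{(i)}|\le\gamma$ if $k\ge i+6$.

For $X=W_2$, Lemma~\ref{lem:ref}(c) gives $\sigma\ge(8-6-o(1))\gamma$. For $X=W_i$ with $i\ge3$, we have $\hat X^{(i)}=2+o(1)$ and
\[
S_X(k)\ge(\hat\rho_i+\gamma)^2-\hat\rho_k^2\ge(4-o(1))(2k-2i+1)\gamma.
\]
Hence $\sigma\ge(12-o(1))\gamma$ if $k=i+1$, and $\sigma\ge(28-12-o(1))\gamma$ if $k\ge i+3$. For $X=C_i$, we have $S_X(k)\ge(\hat\rho_{i+1}-7\gamma)^2-\hat\rho_{i+6}^2=(12+o(1))\gamma$, so $\sigma\ge(12-4-o(1))\gamma$.
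\end{proof}

\subsection{Lower Complexity Bounds}\label{sub:bounds}

The main result follows. In its statement, $x_1,x_2,\ldots$ denote the iterates of Algorithm~\ref{alg:cp} with the stopping test ignored.

\begin{theorem}\label{thm:main}
There is an absolute constant $\kappa_0$ with the following property. If $\kappa=\eta L\ge\kappa_0$, then there are a dimension $d\le\kappa$, a diagonal quadratic \eqref{eq:quad} and a prox center $y$ such that, for $1\le j\le T(\kappa)$,
\begin{equation}\label{eq:bad}
f^\eta(x_j)-f^\eta(x^*)>8\left[f^\eta(y)-f^\eta(x^*)\right]>0,\qquad f(x_j)-\min f>8\left[f(y)-\min f\right].
\end{equation}
The eigenvalues of $H$ lie in $[L/4,L]$, and its condition number is at most $1+2^{-\sqrt{\log_2\kappa}}$. Consequently, the worst-case number of iterations of Algorithm~\ref{alg:cp} on the class \eqref{eq:quad}, with $\delta=\Delta/2$, is $\kappa^{1+o(1)}$.
\end{theorem}

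\begin{proof}
Choose $M$ with $\kappa/60<2^M\le\kappa/30$, and let $n$ be the largest even integer with $F^9/\epsilon\le\kappa/60$. Then $2^M\ge F^4/\gamma$. Since $1/\epsilon\asymp2^{n(n-1)/2}$, maximality gives $\kappa=\cO(F^{11}/\epsilon)$ and $n=(1+o(1))\sqrt{2\log_2\kappa}$. Hence $M\le n^2$ and $\kappa=\cO(F^{12}N)$. As $12\sqrt2<17$, we have $T(\kappa)\le N$ for large $\kappa$.

Take $Q$ from Proposition~\ref{prop:exist}, and set $d=N+1\le\kappa$ and $H=Q/\eta$. The claims about the eigenvalues follow from \eqref{eq:eig} and $q_0/q_N\le1+3/F$. By Lemma~\ref{lem:nn}(c), we can choose $y$ so that $z_0=C_0$. Proposition~\ref{prop:exist} and Lemmas~\ref{lem:mult} and~\ref{lem:slack} show that every constructed point satisfies the condition of Lemma~\ref{lem:nn}(b). By induction, these points are the iterates, and there are more than $N$ of them.

We have $\|z_0\|=1/4+o(1)$, while coordinate $0$ of every later constructed point is at least $3/4-o(1)$. Since $\|Q^{-1}\|=o(1)$, Lemma~\ref{lem:nn}(a) gives \eqref{eq:bad}, with $9-o(1)$ in place of $8$. Finally, \eqref{eq:bad} implies $\tilde x_j=y$, and hence $\delta_j\ge\Delta$, for $j\le T(\kappa)$. The matching upper bound is \eqref{eq:upper}.
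\end{proof}

The example consists only of a list of eigenvalues and a starting vector. It can therefore be found inside quadratics that are given in advance.

\begin{theorem}\label{thm:dense}
For every $\kappa=\eta L\ge\kappa_0$, there is $\varsigma(\kappa)>0$ with the following property. Let $f$ be any quadratic with Hessian $H\succ0$ such that each point of $[L/4,L]$ is within $\varsigma(\kappa)L$ of an eigenvalue of $H$. Then \eqref{eq:bad} holds, for $1\le j\le T(\kappa)$, on a nonempty open set of prox centers $y$.
\end{theorem}

\begin{proof}
Each iterate is the minimizer of a $(1/\eta)$-strongly convex function that depends continuously on the data and the earlier iterates. By induction, it is continuous in the data. The finitely many strict inequalities \eqref{eq:bad} depend only on $(Q,z_0)$, by Lemma~\ref{lem:nn}. They therefore persist when $z_0$ is fixed and each of the distinct numbers $q_0,\ldots,q_N$ is moved by at most $\varsigma(\kappa)\kappa$, provided that $\varsigma(\kappa)$ is small. We also take it small enough that the moved numbers remain distinct.

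By assumption, we can move them to eigenvalues of $\eta H$. Use Lemma~\ref{lem:nn}(c) to choose $y$ so that $z_0$ has the coordinates of $C_0$ along the corresponding unit eigenvectors, and no other component. By Lemma~\ref{lem:nn}(b), the run stays in their span and agrees with the perturbed run. Thus \eqref{eq:bad} holds at this $y$, and by continuity it holds in a neighborhood.
\end{proof}

For fixed $\kappa$, the hypothesis holds for all large $d$ when $H$ is $L/4$ times the second-difference matrix, whose eigenvalues are then $L\sin^2(\pi i/(2d+2))$ for $1\le i\le d$. It also holds, with $L=4$ and probability tending to one as $d\to\infty$, for the matrices $AA^\top/\max_{ij}|(AA^\top)_{ij}|$ of \cite[Section~3.3]{liangchen}, where $A$ is a square standard Gaussian matrix. Indeed, the denominator divided by $d$ tends to $1$ in probability, and the limiting spectral density is positive on $(0,4)$ \cite{marchenko}. We do not estimate the dimension required or the size of the open set.

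\medskip
{\bf Discussion on proximal bundle methods.} Consider a bundle method that starts with the cut at $y$, keeps all cuts, and does not change $\eta$ during null steps. The classical descent test \cite{diaz,kiwiel} accepts $x_j$ only if $f(x_j)\le f(y)$. By \eqref{eq:bad}, the first $T(\kappa)$ steps are null steps for every value of the descent parameter. Likewise, the adaptive proximal bundle method of \cite{liangchen}, with initial stepsize $\eta$ and accuracy $\varepsilon<2\Delta$, spends more than $T(\kappa)$ iterations in its first call to Algorithm~\ref{alg:cp}.

\medskip
{\bf Discussion on other methods.} The instance of Theorem~\ref{thm:main} is itself easy: one gradient step with exact line search removes all but an $o(1)$ fraction of the gap. The bound comes from querying $f$ only at minimizers of the model, and it concerns these query points. It does not apply to averages of them, or to accelerated schemes such as \cite{lan} that query other points.

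\section{Conclusions}\label{sec:conclusion}

We have determined the complexity exponent of the regularized cutting-plane method on convex quadratics. Although the method keeps all its gradients, it can take $(\eta L)^{1-o(1)}$ iterations before it improves on its starting point. The linear dependence on $\eta$ in the bound of Liang and Chen is thus necessary, up to a subpolynomial factor, already for the class in their first experiment.

Three questions remain. First, the loss $\exp(\cO(\sqrt{\log\kappa}))$ comes from the height of the descents, and it may be possible to remove it by visiting the eigenvalues in a non-monotone order. Second, our run covers only the first constant-factor reduction of the gap, and we do not know whether the factor $\log(1/\delta)$ is also needed on quadratics. Third, the complexity from a random prox center is open.

\appendix

\section{Technical results}\label{app:tech}

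\begin{proof}[Proof of Lemma~\ref{lem:descent}]
a) The numbers $\bar h_l$ satisfy the first formula of \eqref{eq:h} with $\zeta_l=0$ and the limit radius. The actual radius and initial heights differ from their limits by $\cO(F^{-6})$. For $h>0$ and $\rho\ge0$, the function $h+\sqrt{h^2+\rho^2}$ is increasing and positively homogeneous in $(h,\rho)$, so it does not increase relative errors. As long as $h_l\asymp2^l$, the term $\zeta_l$ keeps the radicand positive and adds a relative error $\cO(1/F)$. By induction,
\begin{equation}\label{eq:herr}
h_l=\bar h_l\left(1+\cO(m/F)\right)\qquad(1\le l\le m).
\end{equation}
For $l\ge1$, the number $\bar h_l$ is positive and is a constant multiple of $2^l(1+\cO(4^{-l}))$. Also, $\bar h_{l+1}\ge2\bar h_l$. In $\nu_l=(h_m/h_{l+1})(1-h_l/h_m)$, the last factor is therefore at least $1/3$ and equals $1+\cO(2^{l-m})$. Hence
\begin{equation}\label{eq:lognu}
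\log\nu_l=(m-l-1)\log2+\cO\left(4^{-l}+2^{l-m}+m/F\right),
\end{equation}
which proves a).

b) Sum \eqref{eq:lognu} and use $m^2/F\le n^4/F=o(1)$. For $k\ge2$, the numbers $\bar h_l$ are proportional to $\chi_l$, so \eqref{eq:herr} and \eqref{eq:param} give $K\Phi_0=(1+\cO(n^2/F))/\epsilon$.

c) The recurrence for $P_l$ gives $\phi_m=0$ and $\phi_l=-(1-h_l/h_m)-\nu_ls\phi_{l+1}$. Unrolling it yields
\[
(-1)^{m-l}\frac{\phi_l(s)}{\Phi_l}=\sum_{r=1}^{m-l}(-1)^{r-1}s^{m-l-r}\,\frac{1-h_{m-r}/h_m}{\Phi_{m-r}}.
\]
The powers of $s$ are $1+o(1)$, and by b) the $r$th term is $\cO(2^{-r(r-1)/2})$. This proves the first claim. For fixed $r$, we have $h_{m-r}/h_m\to2^{-r}$ and $\nu_{m-r}\to(2^r-1)/2$. The $r$th term thus tends to $(-1)^{r-1}\prod_{i=1}^{r-1}(2^i-1)^{-1}$. For $l=0,1$, the sum tends to $K$ by dominated convergence.
\end{proof}

\section{Missing proof in Subsection~\ref{sub:match}}\label{app:linear}

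\begin{proof}[Proof of Lemma~\ref{lem:linear}]
For \eqref{G1}--\eqref{G4}, let $\cL$ be the differential of the residual at the limit configuration. For \eqref{M1}, \eqref{M2} and \eqref{M3}, let it be
\[
\dot c_k^{(J)}-\sum_A\bar\theta_A(\bar c_k)\dot A^{(J)},\qquad\sum_A\bar\theta_A(0)\dot A^{(J)},\qquad\dot Z_1^{(j)}-\dot c_k^{(j)},
\]
respectively. Here $\bar\theta_A$ are the barycentric coordinates in the limit configuration, with $\bar\theta_{C_0}=1$ for $k=-1$. The equations \eqref{M4} are already linear.

\medskip\noindent\textbf{The remainder.}
Each of \eqref{G1}--\eqref{G4} is at most quadratic in a bounded number of bounded vectors. By Lemma~\ref{lem:ref}(a), its remainder is $\cO(\gamma^2+\gamma F^{-6})$.

In \eqref{M1} and \eqref{M2}, we have $\Pi_kc_k-b_k=c_k^{(J)}-\sum_A\theta_A(c_k)A^{(J)}$ and $b_k=\sum_A\theta_A(0)A^{(J)}$. The weights differ from their limits by $\cO(F^{-6})$. Replacing them by their limits costs $\cO(\gamma F^{-6})$, and after this replacement the reference values cancel, by \eqref{eq:weights} and Lemma~\ref{lem:ref}(b). The term $\Pi_kQ^{-1}z_{k,m}$ is $\cO(F2^{-M})=\cO(\gamma F^{-3})$. For $k=-1$, this last bound uses the exclusion of coordinate $0$.

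In \eqref{M3}, the remainder is $-u_1^{(j)}$. By \eqref{eq:passive} and Lemma~\ref{lem:phase}(a), on any set $B$ of passive coordinates it has norm $\cO(F^{-1}\|u_0^{(B)}\|+\gamma F^{-3})$. This is $\cO(\gamma F^{-3})$ for the future equations and $\cO(\gamma/F)$ for the others. Thus $\|R-\cL\xi\|_*=\cO(\gamma/F)$.

\medskip\noindent\textbf{The inverse.}
We solve the linear system with an arbitrary right-hand side in five steps. The symbol $\doteq$ means equality up to a bounded linear expression in the right-hand side and in entries already found. A subscript on an equation indicates its phase. Where a step would need a phase beyond $N$, the entry is given by \eqref{M4}.

\emph{Step 1: future entries.} In coordinates $j\ge2$, the equations \eqref{M2}$_{-1}$, \eqref{M2}$_0$, \eqref{M1}$_0$ and \eqref{M3}$_0$ give $\dot C_0,\dot D_0,\dot c_0,\dot W_1$ in turn. Then \eqref{M2}$_k$ and \eqref{M1}$_k$ for $k=1,2,3$ give $\dot D_1,\dot c_1,\dot W_0,\dot c_2,\dot C_1,\dot c_3$. For all $k\ge4$ and $j\ge k-1$, \eqref{M2}$_k$ gives $(\dot W_{k-2}+\dot C_{k-2})^{(j)}$, and then \eqref{M1}$_k$ gives $\dot c_k^{(j)}$, by \eqref{eq:weights}. Next, \eqref{M3}$_k$ gives $\dot W_k^{(j)}$ for all $j>k\ge2$. Subtracting from the sums gives the future entries of the points $C_i$. This step uses only future equations.

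\emph{Step 2: coordinates $0$ and $1$ at the start.} By \eqref{G4} and \eqref{M2}$_{-1}$, we have $\dot C_0\doteq0$. The equations \eqref{G4}$_0$, \eqref{G1}$_0$, \eqref{M2}$_0$ and \eqref{M1}$_0$ give $\dot c_0$ and $\dot D_0$. Then \eqref{G2}$_0$ gives $\dot W_1^{(0)}$ and $\dot D_1^{(0)}$. Next, \eqref{M2}$_2$ gives $\dot W_0^{(1)}$. Since \eqref{G2}$_1$ reads $\dot W_0\doteq\dot c_1$, this also gives $\dot c_1^{(1)}$. The difference of the two equations \eqref{G1}$_1$, and the equation \eqref{G3}$_0$, become
\[
\dot W_1^{(1)}+\dot D_1^{(1)}\doteq0,\qquad2\dot W_1^{(1)}-\dot D_1^{(1)}\doteq0,
\]
which determine both entries. The sum of the equations \eqref{G1}$_1$ gives $\dot c_1^{(0)}$, and hence $\dot W_0^{(0)}$. Now \eqref{G1}$_2$ and \eqref{M1}$_2$ give $\dot c_2$, and \eqref{G2}$_2$ for $C_1$ gives $\dot C_1^{(0)}$. The vectors $\bar c_3-\bar C_0=e_0+\sqrt3e_1$ and $\bar W_1-\bar c_3=2e_0$ are independent, so \eqref{G4}$_3$ and \eqref{G1}$_3$ for $W_1$ give $\dot c_3$. Finally, \eqref{G1}$_3$ for $C_1$ gives $\dot C_1^{(1)}$.

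\emph{Step 3: held coordinates.} For $k\ge4$, \eqref{G4}$_k$ and \eqref{G1}$_k$ for $C_1$ give $\dot c_k^{(0)}$ and $\dot c_k^{(1)}$, because $e_0+\sqrt3e_1$ and $\bar c_k-\bar C_1=2e_1$ are independent. The remaining equations \eqref{G2}$_k$, and \eqref{G1}$_k$ for $C_i$ with $i\ge2$, read
\[
\dot Z^{(I_k)}\doteq\dot c_k^{(I_k)},\qquad\dot c_k^{(i)}\doteq\dot C_i^{(i)}\quad(2\le i\in I_k).
\]
The points $W_{i+4}$ and $C_{i+4}$ belong to phases $i+4$ and $i+5$, in both of which coordinate $i$ is held. Coordinate $i$ of \eqref{M2}$_{i+6}$ is $(\dot W_{i+4}+\dot C_{i+4})^{(i)}\doteq0$, so it becomes $2\dot C_i^{(i)}\doteq0$. This determines $\dot C_i^{(i)}$ for every $i\ge2$, and with it all the held coordinates.

\emph{Step 4: coordinates $k-1$ and $k$ of $W_k$.} For $k\ge3$, the equation \eqref{G1}$_{k+2}$ for $W_k$ and the equation \eqref{G3}$_k$ read $\dot W_k^{(k)}\doteq0$ and $\dot W_k^{(k)}+\dot W_k^{(k-1)}\doteq0$. For $k=2$, they read $\dot W_2^{(2)}-\sqrt3\dot W_2^{(1)}\doteq0$ and $\dot W_2^{(2)}+\beta\dot W_2^{(1)}\doteq0$. Both systems are nonsingular.

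\emph{Step 5: released coordinates.} For $2\le j\le k-7$, \eqref{M2}$_k$ gives $(\dot W_{k-2}+\dot C_{k-2})^{(j)}$. For $j=k-6$, this sum is known from Step~3. Hence \eqref{M1}$_k$ gives $\dot c_k^{(j)}$, and \eqref{M3}$_k$ gives $\dot W_k^{(j)}$, for $2\le j\le k-6$. Subtracting from the sums gives $\dot C_{k-2}^{(j)}$ for $2\le j\le k-7$.

Every equation has been used once and every entry has been determined, so $\cL$ is square and invertible. Each step treats all phases in parallel, and none contains a recursion in $k$. Each $\dot X$ is therefore a sum of a bounded number of groups of the right-hand side, after coordinate restrictions and bounded linear maps. Its future entries involve only future equations. This proves that $\cL^{-1}$ has norm $\cO(1)$.
\end{proof}

\end{document}
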